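# The Best Convex Loss for Learning Halfspaces from Mistakes: Power Losses and Matching Mistake Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple way to learn a linear classifier is to collect the examples that it misclassifies and to refit a convex "loss + penalty" criterion after each one. For data in $\mathbb R^d$ with margin $\gamma$, the known mistake bounds for such procedures, including those based on the support vector machine and on the analytic center, are polynomial in $1/\gamma$. Geometric algorithms need only $O(d\log(1/\gamma))$ mistakes. We determine how much of this gap can be closed by the choice of the loss. We first show that the power loss $-s^\alpha$ makes at most $d^{12/\alpha}\gamma^{-5\alpha}$ mistakes. Thus every positive exponent of $1/\gamma$ is attainable with polynomial dependence on the dimension. We then prove a lower bound for every nonincreasing convex loss and every ridge parameter. For $5\le d\le 1/\gamma$, the two results show that the best possible mistake bound is
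$$\exp\Big\{\Theta\Big(\sqrt{\log d\,\log(1/\gamma)}\Big)\Big\}.$$
In particular, no such loss gives a bound polynomial in $d$ and $\log(1/\gamma)$. The hinge, logistic, exponential, logarithmic and distance weighted discrimination losses are all suboptimal.

## 1 Introduction

Refitting a classifier on its own mistakes is common in practice, with examples ranging from the mining of hard negatives in object detection (Sung and Poggio, 1998) to constraint generation in optimization. Suppose that pairs $(x,y)$ arrive one at a time, where $x\in\mathbb R^d$ is a unit vector and $y\in\{-1,1\}$, and that some hyperplane through the origin separates the classes with margin $\gamma$. The learner predicts with the sign of $w^Tx$. After a mistake it stores the pair and recomputes $w$ by minimizing a convex margin loss over the stored pairs, plus a ridge penalty. Its performance is measured by the worst-case number of mistakes (Littlestone, 1988), which is also the number of times that the model is refitted.

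Two kinds of guarantees are known for this problem. The perceptron (Novikoff, 1962) and the refitted support vector machine (SVM; see Li and Long, 2002) make at most $\gamma^{-2}$ mistakes. Learners derived from polynomial cutting plane methods have bounds polynomial in $d$ and $\log(1/\gamma)$ (Maass and Turán, 1994). However, they use centroids, ellipsoids, or rules for discarding and reweighting examples, and they do not minimize a fixed margin loss. The logarithmic loss, which gives the analytic center, has been the natural candidate for achieving both. Its guarantee from the 1990s is of order $d^2/\gamma^2$ up to logarithmic factors (Nesterov, 1995; Goffin et al., 1996). Two questions arise. Does any convex loss give a mistake bound polynomial in $d$ and $\log(1/\gamma)$? If not, what is the best bound, and which loss attains it?

In this paper we answer both questions for nonincreasing losses. First, we show that maximizing the sum of the $\alpha$th powers of the margins, for a small positive $\alpha$, leads to at most $d^{12/\alpha}\gamma^{-5\alpha}$ mistakes. With a suitable $\alpha$ this is at most $\exp\{27\sqrt{\log d\log(1/\gamma)}\}$. Second, we show that no loss can improve more than the constant in this exponent, even if the loss and the penalty parameter are chosen with knowledge of $d$ and $\gamma$. To our knowledge, neither result was known.

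For an illustration, Table 1 takes $\gamma=2^{-d}$. At this margin the familiar losses need exponentially many mistakes. The best loss needs subexponentially many, but still more than any polynomial.

**Table 1.** *Worst-case numbers of mistakes when $\gamma=2^{-d}$.*

| Learner | Mistakes | Source |
|---|---|---|
| hinge, logistic, exponential, DWD or logarithmic loss | $2^{\Omega(d)}$ | Corollary 1 |
| best nonincreasing convex loss | $2^{\Theta(\sqrt{d\log d})}$ | Theorems 1 and 2 |
| centroid of the version space | $O(d^2)$ | by Grünbaum (1960) |

Section 2 sets up the problem and reviews earlier work. Section 3 presents the power loss and its mistake bound, and Section 4 gives the lower bound. Section 5 discusses the scope of the results. The proofs are collected in the appendix.

## 2 Review of Learning from Mistakes

### 2.1 The loss + penalty learner

We write $a=yx$ and call the unit vector $a$ an *example*. A collection of examples has *margin $\gamma$* if some unit vector $z$ satisfies $a^Tz\ge\gamma$ for all of them. Logarithms are natural, and $L=\log(1/\gamma)$.

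A *loss* is a convex, nonincreasing, lower semicontinuous function $V:\mathbb R\to(-\infty,\infty]$ that is not identically $\infty$. Given $\lambda>0$ and examples $a_1,\dots,a_n$ with a positive margin, the learner uses
$$
w_n=\operatorname*{argmin}_{w\in\mathbb R^d}F_n(w),\qquad F_n(w)=\sum_{i=1}^nV(a_i^Tw)+\frac\lambda2\|w\|^2. \tag{2.1}
$$
The minimizer exists, is unique, and lies in the span of the examples. In particular $w_0=0$.

We call $a_1,\dots,a_n$ a *mistake sequence* if $a_i^Tw_{i-1}\le0$ for every $i$. As for the perceptron, a tie counts as a mistake. If ties are predicted as $+1$, the pair $(x,y)=(-a_i,-1)$ is indeed misclassified. The *mistake bound* $M(V,\lambda;d,\gamma)$ is the supremum of the lengths of mistake sequences in $\mathbb R^d$ with margin $\gamma$. It is nondecreasing in $d$. Our object of study is
$$
M^\star(d,\gamma)=\inf_{V,\lambda}M(V,\lambda;d,\gamma).
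$$

### 2.2 Classical losses

Formulation (2.1) includes the hinge loss $(1-s)_+$, the logistic loss $\log(1+e^{-s})$ and the exponential loss $e^{-s}$. The hard-margin SVM corresponds to $V=0$ on $[1,\infty)$ and $V=\infty$ elsewhere.

Distance weighted discrimination (DWD; Marron et al., 2007) minimizes a sum of inverse powers of the margins. Wang and Zou (2015) expressed its version with exponent $q>0$ through the loss
$$
V(s)=\begin{cases}1-s,&s\le q/(q+1),\\[2pt] \dfrac{q^q}{(q+1)^{q+1}}\,s^{-q},&s>q/(q+1).\end{cases} \tag{2.2}
$$
The loss $-\log s$ gives the analytic center, which Trafalis and Malyscheff (2002) used for classification.

### 2.3 Cutting plane methods

The *version space* is $K_n=\{w:\|w\|\le1,\ a_i^Tw\ge0\text{ for }i\le n\}$. If the unit vector $z$ achieves margin $\gamma$, then $K_n$ contains the ball of radius $\gamma/2$ about $z/2$. Therefore
$$
\operatorname{vol}(K_n)\ge(\gamma/2)^d\operatorname{vol}(K_0). \tag{2.3}
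$$
Each mistake cuts the version space, so a learner is a cutting plane method (Maass and Turán, 1994; Louche and Ralaivola, 2015). A cut through the centroid removes a constant fraction of the volume (Grünbaum, 1960), which gives $O(dL)$ mistakes.

Atkinson and Vaidya (1995) obtained a polynomial method from analytic centers by discarding cuts. Vaidya (1996) used the volumetric barrier, which is not a sum over the cuts. Mitchell (2003) surveys these methods, and Bach (2013, Section 7.5) notes the lack of a comparable bound for the plain analytic center method.

**Remark 1.** Limitations shared by all convex losses are known for noisy or nonseparable data (Long and Servedio, 2010; Ben-David et al., 2012; Daniely et al., 2014). Our data are noiseless and separable, so those results do not apply.

## 3 A Loss with a Small Mistake Bound

### 3.1 The power loss

For $0<\alpha\le1/2$, define
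$$
V_\alpha(s)=\begin{cases}-s^\alpha,&s\ge0,\\ \infty,&s<0.\end{cases}
$$
Up to scaling and additive constants, the inverse powers of DWD, the logarithm and $V_\alpha$ belong to one family, with negative, zero and positive exponents. Bouten et al. (1995) considered such power potentials in an average-case study of the perceptron. Here we study their worst-case behavior. Put
$$
S_n(w)=\sum_{i=1}^n(a_i^Tw)^\alpha,\qquad U_n=\max_{w\in K_n}S_n(w).
$$

**Lemma 1.** *Let $V=V_\alpha$ and $n\ge1$. For every $\lambda>0$, the solution $w_n$ is nonzero, and $\omega_n=w_n/\|w_n\|$ maximizes $S_n$ over $K_n$.*

The penalty parameter therefore plays no role, and the learner takes the following form.

> **Algorithm 1.** Learning from mistakes with the power loss
>
> 1. Set $n=0$ and $\omega_0=0$.
> 2. Wait for an example $a$ with $a^T\omega_n\le0$. Store it as $a_{n+1}$ and increase $n$ by one.
> 3. Let $\omega_n$ maximize $S_n$ over $K_n$, and return to step 2.

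### 3.2 The mistake bound

The margin assumption gives $U_n\ge n\gamma^\alpha$, so it is enough to bound $U_n$. Consider a period in which the version space does not shrink much. The examples stored during this period make $S_n$ strongly concave. Consequently, most new examples receive only a tiny margin when they are added, and they increase $U_n$ very little. Yet all these examples have much larger margins at the centroid of the version space, and $U_n$ is at least the value of $S_n$ there. Their total contribution to the growth of $U_n$ is thus a small fraction of $U_n$ itself.

**Lemma 2.** *Let $d\ge5$ and $\gamma\le1/2$, and consider a mistake sequence for $V_\alpha$ with margin $\gamma$. If $n_0\le n_1$ and $\operatorname{vol}(K_{n_1})\ge e^{-1/\alpha}\operatorname{vol}(K_{n_0})$, then*
$$
\Big(1-\frac1{4d}\Big)U_{n_1}\le U_{n_0}+2d^{10/\alpha}\gamma^{-2\alpha}.
$$

The last term counts the exceptional examples. We bound it by a determinant argument of the kind used by Nesterov (1995) and Goffin et al. (1996). Since (2.3) limits the number of periods, we obtain our first main result.

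**Theorem 1.** *For $d\ge5$, $0<\gamma\le1/2$, $0<\alpha\le1/2$ and $\lambda>0$,*
$$
M(V_\alpha,\lambda;d,\gamma)\le d^{12/\alpha}\gamma^{-5\alpha}.
$$
*If $d\le1/\gamma$, the choice $\alpha=\frac12\sqrt{\log d/L}$ gives at most $\exp(27\sqrt{L\log d})$ mistakes.*

**Remark 2.** For every $\eta>0$, Theorem 1 provides a single loss, independent of $d$ and $\gamma$, with at most $\mathrm{poly}(d)\,\gamma^{-\eta}$ mistakes. No example is discarded, and all examples enter the criterion in the same way.

**Remark 3.** The infinite values of $V_\alpha$ are inessential. For $\lambda=1$ and $s_i=a_i^Tw_n$, stationarity reads $w_n=\alpha\sum_is_i^{\alpha-1}a_i$. Taking inner products with $w_n$ and with a vector of margin $\gamma$ gives $\|w_n\|\le n$ and $(\alpha\gamma/n)^2\le s_i\le n$. Since $n$ is bounded by Theorem 1, only a compact subinterval of $(0,\infty)$ matters. To its left we may continue the loss linearly, as in (2.2), and to its right we may let it level off. After adding a constant, we get a nonnegative, differentiable, Lipschitz loss with the same iterates.

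## 4 A Lower Bound for All Losses

### 4.1 The shape of a good loss

Throughout this section, $5\le d\le1/\gamma$. Fix $V$ and $\lambda$ with $M=M(V,\lambda;d,\gamma)<\infty$, and let $T=M+1$. Every mistake sequence with margin $\gamma$ has fewer than $T$ terms. An orthonormal basis is such a sequence, so $T>d$.

We first normalize the loss. Let $B\ge0$ minimize $V(s)+\lambda s^2/2$. If $B=0$, then $0\in\partial V(0)$ and the learner always returns $0$, which contradicts $M<\infty$. Replacing $V(s)$ by $V(Bs)/(\lambda B^2)$ and $\lambda$ by $1$ divides every $w_n$ by $B$. We may therefore assume
$$
\lambda=1,\qquad -1\in\partial V(1). \tag{4.1}
$$
Define the slope $\psi(s)=\inf\{p:-p\in\partial V(s)\}$, with $\inf\emptyset=\infty$. We use the constants
$$
s_0=36\gamma T,\qquad R=10T^2,\qquad H=4000T^6,\qquad Q=8H^3.
$$

The next lemma says that the slope of the loss must agree with that of $-\log s$, up to factors polynomial in the mistake bound.

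**Lemma 3.** *We have $s\psi(s)\le54T^2$ for $s_0\le s\le1$, and $s\psi(s)\ge1/(36T^2)$ for $s_0\le s\le1/(12T)$.*

As a consequence, the loss behaves like a barrier.

**Lemma 4.** *Let $a_1,\dots,a_n$, with $n\le T$, have margin $Hs_0$. Then $\|w_n\|\le R$. If $\|z\|\le R$ and $a_l^Tz\ge0$ for all $l\le n$, then $a_i^Tw_n>a_i^Tz/H$ for all $i\le n$.*

### 4.2 Forcing mistakes

Define the increments of the loss over successive scales by
$$
I_k=V(Q^{-k-1})-V(Q^{-k}).
$$
We construct a mistake sequence in stages. Adding an example raises the optimal value of (2.1) by at most about $V(Q^{-k-1})$. The following stage then drives the value $a^Tw$ of this example below $Q^{-k-2}$, where its loss is larger by at least $I_{k+1}$. Only the examples of the latest stage can offset this excess, and each of them can offset at most about $I_k$. Hence the length of each stage is at least proportional to the total length of the earlier stages. The stages visit the coordinates in turn, so that the required margin decreases only once per cycle.

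**Lemma 5.** *Let $r\ge1$ and $k\ge8r$ be integers such that $\gamma\le Q^{-k-3}$. Then*
$$
\log T\ge\frac{rd}{20}\min\Big\{1,\frac{I_{k+1}}{I_k}\Big\}.
$$

**Remark 4.** Deza et al. (2008) used many redundant constraints to distort the central path of a linear program. Our construction also relies on many similar constraints. Here they cannot be supplied in advance, because each must be a mistake of the current classifier.

The two lemmas place opposite demands on the loss. By Lemma 5, the increments must decrease quickly in $k$ when the dimension is large. By Lemma 3, their total decrease is at most polynomial in $T$. This leads to our second main result.

**Theorem 2.** *For $5\le d\le1/\gamma$, every loss $V$ and every $\lambda>0$ satisfy*
$$
M(V,\lambda;d,\gamma)\ge\exp\big(c\sqrt{L\log d}\big),\qquad c=1/2520.
$$
*Together with Theorem 1, this gives*
$$
c\sqrt{\log d\,\log(1/\gamma)}\ \le\ \log M^\star(d,\gamma)\ \le\ 27\sqrt{\log d\,\log(1/\gamma)}.
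$$

**Remark 5.** For $d>1/\gamma\ge5$, monotonicity in $d$ and the bound $\gamma^{-2}$ for the hard-margin SVM give $\log M^\star(d,\gamma)=\Theta(L)$.

The same lemmas show that the classical losses fall short of the optimum.

**Corollary 1.** *Let $5\le d\le1/\gamma$ and $\lambda>0$. For the hinge, logistic and exponential losses, and for the DWD loss (2.2), we have $\log M\ge c'L$. For the logarithmic loss we have $\log M\ge c'\min\{\sqrt{dL},L\}$. Here $c'>0$ depends only on the loss.*

## 5 Discussion

We have determined, up to a constant factor in the exponent, the smallest mistake bound available to a learner that refits a nonincreasing convex margin loss with a ridge penalty. The bound is superpolynomial in $\log(1/\gamma)$ already in dimension five, and it is $\gamma^{-o(1)}$ whenever $\log d=o(\log(1/\gamma))$. It is attained by a small positive power of the margin. The exponent balances two effects: a larger $\alpha$ weakens the influence of accumulated examples, while a smaller $\alpha$ treats the thin and wide directions of the version space more evenly.

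We have not optimized the constants, and the upper and lower constants are far apart. The lower bound assumes that $V$ and $\lambda$ stay fixed during a run. It does not cover a penalty parameter that changes with the number of stored examples, other penalties, or nonmonotone losses. We do not know whether any of these extensions permits a bound polynomial in $d$ and $\log(1/\gamma)$.

## Appendix: technical proofs

### Proof of Lemma 1

Write a nonzero point of the domain of $F_n$ as $t\omega$, with $t>0$ and $\omega$ a unit vector in $K_n$. Then $F_n(t\omega)=-t^\alpha S_n(\omega)+\lambda t^2/2$. When $S_n(\omega)>0$, the minimum over $t$ is negative and strictly decreasing in $S_n(\omega)$. Such an $\omega$ exists because the margin is positive. Hence $w_n\ne0$, and $\omega_n$ maximizes $S_n$ over the unit vectors of $K_n$. By homogeneity it maximizes $S_n$ over $K_n$. ∎

### Proof of Lemma 2

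Put
$$
g=\gamma^{-\alpha},\qquad E=d^{1/\alpha},\qquad \delta=\frac{(4ed)^{-1/\alpha}}{2d},\qquad A=\frac{4g}{\alpha}.
$$
The indices $i,j$ below range over $n_0+1,\dots,n_1$. Let
$$
\mu_i=\max_{w\in K_{n_0}}|a_i^Tw|\in[\gamma,1],\qquad b_i=a_i/\mu_i.
$$

*Step 1: the value at the centroid.* Since $0\in K_{n_0}$, the width of $K_{n_0}$ in direction $a_i$ is at least $\mu_i$. Take a section of $K_{n_0}$ orthogonal to $a_i$, and form the cones from it to a minimizer and a maximizer of $a_i^Tw$. These cones lie in $K_{n_0}$, so the section has $(d-1)$-dimensional volume at most $d\operatorname{vol}(K_{n_0})/\mu_i$.

Let $W$ be uniform on $K_{n_1}$. Then $a_i^TW$ is nonnegative, and its density is at most $de^{1/\alpha}/\mu_i$. Its mean is therefore at least $e^{-1/\alpha}\mu_i/(2d)=(4d)^{1/\alpha}\delta\mu_i$. Evaluating $S_{n_1}$ at the mean of $W$ gives
$$
\sum_i(\delta\mu_i)^\alpha\le\frac{U_{n_1}}{4d}. \tag{A.1}
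$$

*Step 2: one update.* Write
$$
U_i-U_{i-1}=(a_i^T\omega_i)^\alpha-J_i,\qquad J_i=S_{i-1}(\omega_{i-1})-S_{i-1}(\omega_i).
$$
On $(0,\mu_j]$, the second derivative of $t^\alpha$ is at most $-\alpha(1-\alpha)\mu_j^{\alpha-2}\le-2/(A\mu_j^2)$. Thus $S_{i-1}(w)+A^{-1}\sum_{j<i}(b_j^Tw)^2$ is concave on $K_{i-1}$. With $\Delta_i=\omega_i-\omega_{i-1}$ and $0<t<1$, the optimality of $\omega_{i-1}$ gives
$$
0\ge S_{i-1}(\omega_{i-1}+t\Delta_i)-S_{i-1}(\omega_{i-1})\ge-tJ_i+\frac{t(1-t)}A\sum_{j<i}(b_j^T\Delta_i)^2.
$$
Dividing by $t$ and letting $t\to0$, we get
$$
\sum_{j<i}(b_j^T\Delta_i)^2\le AJ_i. \tag{A.2}
$$
In particular, $J_i\ge0$ and $U_i-U_{i-1}\le1$. These two inequalities need only the optimality of $\omega_{i-1}$, so they hold at every step of the sequence.

*Step 3: counting large updates.* Call $i$ *large* if $U_i-U_{i-1}>(\delta\mu_i)^\alpha$, and let $m$ be the number of large indices. For a large $i$ we have $J_i<1$ and $a_i^T\omega_i>\delta\mu_i$. Since $a_i^T\omega_{i-1}\le0$, it follows that $b_i^T\Delta_i>\delta$.

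Let $G_i$ be the identity matrix plus the sum of $b_jb_j^T$ over large $j<i$. For a large $i$, (A.2) gives $\Delta_i^TG_i\Delta_i\le4+A\le2A$. By the Cauchy–Schwarz inequality, $b_i^TG_i^{-1}b_i\ge\delta^2/(2A)$. Each large index therefore raises the log determinant by at least $\log(1+\delta^2/(2A))\ge\delta^2/(4A)$. The eigenvalues of the final matrix are at most $1+m/\gamma^2$. With $X=4Ad/\delta^2$, we obtain
$$
m\le X\log(1+m/\gamma^2)\le X\log(2X/\gamma^2)+m/2.
$$
The second inequality uses $1+m/\gamma^2\le(2X/\gamma^2)(1+m/(2X))$. Hence $m\le2X\log(2X/\gamma^2)$.

Since $d\ge5$ and $\alpha\le1/2$, we have $E\ge d^2\ge25$, $\alpha^{-1}\le E/12$ and $4ed\le d^{5/2}$. Also $L\le g/\alpha$. It follows that
$$
2X=128d^3\alpha^{-1}(4ed)^{2/\alpha}g\le E^9g,\qquad \log(2X/\gamma^2)\le9\log E+3L\le2Eg.
$$
Thus $m\le2E^{10}g^2$. Summing the updates and using (A.1) gives $U_{n_1}-U_{n_0}\le m+U_{n_1}/(4d)$, as required. ∎

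### Proof of Theorem 1

Take a mistake sequence of length $n$ with margin $\gamma$, and keep the notation $g$ and $E$. We divide the sequence into periods, the first starting at index $0$. For a period starting at $n_0$, let $n_1\le n$ be the last index with $\operatorname{vol}(K_{n_1})\ge e^{-1/\alpha}\operatorname{vol}(K_{n_0})$. If $n_1<n$, the next period starts at $n_1+1$.

Between consecutive starts, the log volume falls by more than $1/\alpha$. By (2.3) and $\gamma\le1/2$, the number of periods satisfies $P\le1+2\alpha dL$. Hence $P\le2dg$ and $e^{P/(2d)}\le2g$.

We have $(1-1/(4d))^{-1}\le e^{1/(2d)}$, and a single step adds at most $1$ to $U$. By Lemma 2, a period together with the step that follows it takes a value $U$ to at most $e^{1/(2d)}(U+3E^{10}g^2)$. Since $U_0=0$,
$$
n/g\le U_n\le3PE^{10}g^2e^{P/(2d)}\le12dE^{10}g^4\le E^{12}g^4.
$$
This proves the first claim. For the stated choice of $\alpha$, the logarithm of the bound is $(24+5/2)\sqrt{L\log d}$. ∎

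### Proof of Lemma 3

Because the examples have a positive margin, there is a point where all terms of (2.1) are finite and continuous. The optimality condition under (4.1) is therefore
$$
w_n=\sum_{i=1}^np_ia_i,\qquad -p_i\in\partial V(s_i),\qquad p_i\ge0,\qquad s_i=a_i^Tw_n. \tag{A.3}
$$
The monotonicity of $\partial V$ gives
$$
\begin{aligned}
s_i\le s&\ \Rightarrow\ p_i\ge\psi(s),&\qquad s_i>s&\ \Rightarrow\ p_i\le\psi(s),\\
s_i<1&\ \Rightarrow\ p_i\ge1,&\qquad s_i>1&\ \Rightarrow\ p_i\le1.
\end{aligned} \tag{A.4}
$$

Both bounds use the following device. Let $f_1,f_2,h_0,\dots,h_{T-1}$ be a list of examples with margin $\gamma$. Repeatedly present the first member of the list on which the learner makes a mistake. This ends in fewer than $T$ rounds, so some $h_j$ is never presented. Stop at the first time when the solution $w$ has positive inner product with all of $f_1,f_2,h_0,\dots,h_j$. The stored sequence then begins with $f_1$ and uses only $f_1,f_2,h_0,\dots,h_{j-1}$, possibly with repetitions.

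We work in $\mathbb R^3$, write $w=(u,v,\xi)$, and put $t_l=1-l/(2T)\in(1/2,1]$. Each $h_l$ below has a normalizing denominator $\nu_l\ge1$. Let $P_h$ be the sum of $p_i/\nu_l$ over the stored examples of the form $a_i=h_l$.

*Upper bound.* Given $s\in[s_0,1]$, let $\kappa=s/(6T)\ge6\gamma$ and
$$
f_{1},f_2=\big(0,\kappa,\pm\sqrt{1-\kappa^2}\big),\qquad h_l=(t_l,-1,0)/\nu_l,\qquad \nu_l\le\sqrt2.
$$
The direction $(4,1,0)$ achieves margin at least $\kappa/6\ge\gamma$. At the stopping time, $0<v<u$ and $f_1^Tw<2\kappa v$. For $l<j$,
$$
h_l^Tw>(t_l-t_j)u/\nu_l>u/(3T).
$$
Let $P_f$ be the sum of $p_i$ over the stored copies of $f_1$ and $f_2$. The first two coordinates of (A.3) give $P_h/2\le u\le P_h$ and $\kappa P_f=v+P_h\le3u$.

If $u\ge3T$, then (A.4) gives $P_h\le T$, a contradiction. So $u<3T$, and $f_1^Tw<6\kappa T=s$. Therefore $\psi(s)\le P_f\le9T/\kappa=54T^2/s$.

*Lower bound.* Given $s\in[s_0,1/(12T)]$, let $\kappa=12Ts\in[11\gamma,1]$ and
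$$
f_1=(0,1,0),\qquad f_2=(0,0,1),\qquad h_l=(\kappa t_l,-\kappa,-1)/\nu_l,\qquad \nu_l\le\sqrt3.
$$
The direction $(6,1,\kappa)$ achieves margin at least $\kappa/11\ge\gamma$. At the stopping time, $0<v<u$, and $h_l^Tw>\kappa u/(4T)$ for $l<j$.

Now let $P_f$ be the sum of $p_i$ over the stored copies of $f_1$. By (A.3), $\kappa P_h/2\le u\le\kappa P_h$ and $P_f=v+\kappa P_h\le3u$. If $u<1/3$, then $f_1^Tw=v<1$, and (A.4) gives $P_f\ge1$, a contradiction. So $u\ge1/3$, and every stored $h_l$ has $h_l^Tw>s$. Therefore $1/3\le\kappa P_h\le\kappa T\psi(s)=12T^2s\psi(s)$. ∎

### Proof of Lemma 4

Let the unit vector $z^\star$ achieve margin $Hs_0$. By (A.3), $Hs_0\sum_ip_i\le\|w_n\|$ and $\|w_n\|^2=\sum_ip_is_i$. We split the last sum into three parts.

- The terms with $s_i\le s_0$ total at most $s_0\sum_ip_i\le\|w_n\|$.
- If $s_0<s_i\le1$, then $p_i\le\psi(s)\le54T^2/s$ for all $s\in[s_0,s_i)$, so $p_is_i\le54T^2$.
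- If $s_i>1$, then $p_is_i\le s_i\le\|w_n\|$.

Thus $\|w_n\|^2\le54T^3+(T+1)\|w_n\|$, which gives $\|w_n\|\le\sqrt{54T^3}+T+1\le R$.

For the second claim, let $t=\max\{a_i^Tz,a_i^Tz^\star\}\in[Hs_0,R]$. Taking the inner product of (A.3) with $z$ or with $z^\star$ shows that $p_it\le R^2$. The number $t/H$ lies in $[s_0,1/(12T)]$. If $s_i\le t/H$, then Lemma 3 and (A.4) give $p_it\ge H/(36T^2)>R^2$, a contradiction. Hence $s_i>t/H\ge a_i^Tz/H$. ∎

### Proof of Lemma 5

Let $D=d-2\ge3$. Denote the coordinates by $u,v,\xi_1,\dots,\xi_D$ and the basis vectors by $e_u,e_v,e_1,\dots,e_D$. The subscripts of $\xi_j$ and $e_j$ are read modulo $D$. Put
$$
\rho=Q^{-2},\qquad \mu=\frac{Q^{-k}}{2H},\qquad \epsilon=\rho\mu.
$$

*Step 1: admissible sequences.* We begin with the $d$ examples
$$
e_1,\ \dots,\ e_D,\ e_v,\ \frac{\epsilon e_u-e_v}{\sqrt{1+\epsilon^2}}.
$$
Each of the first $d-1$ is orthogonal to the current solution. By (4.1), the solution after these is $e_1+\dots+e_D+e_v$, so the last example is also a mistake. In $w_d$, every $\xi_j$ still equals $1$, because the objective separates.

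Call a mistake sequence *admissible* if it begins with these $d$ examples and all later examples have the form
$$
a=\frac{e_v+\sigma'e_{j+1}-\sigma e_j}{\nu},\qquad 0\le\sigma,\sigma'\le1, \tag{A.5}
$$
where $\nu\in[1,2]$ is the norm of the numerator.

The vector $e_u+(\epsilon/2)e_v+(\epsilon/4)\sum_{j=1}^De_j$ has norm at most $2$, since $D\epsilon^2\le T\epsilon^2\le1$. Its inner product with each example is at least $\epsilon/8$. The assumption $\gamma\le Q^{-k-3}$ gives $\epsilon/16\ge Hs_0\ge\gamma$. Every admissible sequence therefore has fewer than $T$ terms, and Lemma 4 applies to it.

Say that a vector is *feasible* at time $n$ if it has nonnegative inner product with $a_1,\dots,a_n$. By Lemma 4 with $z=0$, the solution $w_n$ is feasible and all its coordinates are positive, for $n\ge d$. A later solution is also feasible at time $n$ and has norm at most $R$. Thus, for $n'\ge n\ge d$,
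$$
v(w_n)\le\epsilon\,u(w_n)\le H\epsilon,\qquad \xi_j(w_{n'})\le H\xi_j(w_n). \tag{A.6}
$$

*Step 2: the stages.* Set $\beta_1=1$. For $j=1,\dots,rD-1$, stage $j$ proceeds as follows. Let $\beta_{j+1}$ be the value of $\xi_{j+1}$ in the solution at the start of the stage. As long as the current solution $w$ has $\xi_j(w)>\rho\beta_j$, present the example (A.5) with
$$
\sigma'=\frac{\mu}{\beta_{j+1}},\qquad \sigma=\frac{v(w)+\sigma'\xi_{j+1}(w)}{\xi_j(w)}.
$$
It satisfies $a^Tw=0$, so it is a mistake. The subscripts of $\beta_j$ are not reduced modulo $D$.

We check by induction that the sequence stays admissible and that
$$
\beta_j\ge\rho^{3\lceil j/D\rceil}\qquad(1\le j\le rD). \tag{A.7}
$$
As long as the sequence is admissible, (A.6) shows that a new example of stage $j$ has
$$
0\le\sigma\le\frac{2H\mu}{\rho\beta_j}. \tag{A.8}
$$
At the start of stage $j$, let $l=\lceil(j+1)/D\rceil$ and consider $z=e_u+\epsilon e_v+H\rho^{3l}e_{j+1}$. Only examples from earlier stages $j'\equiv j+1\pmod D$ could have a negative inner product with $z$. For those, (A.7) and (A.8) give
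$$
\sigma H\rho^{3l}\le2H^2\rho^2\mu\le\epsilon.
$$
So $z$ is feasible, and $\|z\|\le2$. Lemma 4, applied to the example $e_{j+1}$, yields $\beta_{j+1}\ge\rho^{3l}$. Consequently $\beta_j,\beta_{j+1}\ge Q^{-6r}$, and in stage $j$ both $\sigma$ and $\sigma'$ are at most $Q^{6r+2-k}\le1$. This completes the induction. Every stage ends, because admissible sequences have fewer than $T$ terms.

*Step 3: later values of stored examples.* Let $a$ be an example of stage $j$. By (A.6), every solution $w$ computed after $a$ is stored satisfies
$$
a^Tw\le v(w)+\sigma'\xi_{j+1}(w)\le2H\mu=Q^{-k}. \tag{A.9}
$$
At the end of stage $j+1$ we have $\xi_{j+1}\le\rho\beta_{j+1}$. From that time on, (A.6) gives the stronger bound
$$
a^Tw\le v(w)+\sigma'\xi_{j+1}(w)\le2H\epsilon=Q^{-k-2}. \tag{A.10}
$$

*Step 4: the cost of one example.* We claim that
$$
z_j=e_u+\epsilon e_v+\frac{\beta_{j+1}}{2H}e_{j+1}
$$
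is feasible throughout stage $j$. Again only examples from earlier stages $j'\equiv j+1\pmod D$ need checking. Since $D\ge3$, stage $j'+1$ ended before stage $j$ began. The solution $\bar w$ at the start of stage $j$ is feasible, so (A.10) gives, for such an example,
$$
\sigma\beta_{j+1}=\sigma\xi_{j'}(\bar w)\le v(\bar w)+\sigma'\xi_{j'+1}(\bar w)\le2H\epsilon.
$$
This proves the claim. Moreover $\|z_j\|\le2$, because $\beta_{j+1}\le R$. Every example $a$ of stage $j$ has $a^Tz_j\ge\mu/(4H)$.

When $a_{n+1}$ belongs to stage $j$, evaluate $F_{n+1}$ at $w_n+z_j/H$. The old losses do not increase, because $z_j$ is feasible and $V$ is nonincreasing. The penalty increases by at most $2R/H+2/H^2\le\zeta$, where $\zeta=1/(100T^4)$. The new example has inner product at least $\mu/(4H^2)=Q^{-k-1}$ with this point. Therefore
$$
\min F_{n+1}\le\min F_n+V(Q^{-k-1})+\zeta. \tag{A.11}
$$

*Step 5: growth.* Let $N_j$ be the total number of examples in stages $1,\dots,j$. We have $N_1\ge1$, since $\xi_1(w_d)=1>\rho\beta_1$. For $j\ge2$, consider the optimal value at the end of stage $j$. Bounding it below by (A.9) and (A.10), and above by (A.11), gives
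$$
N_{j-1}V(Q^{-k-2})+(N_j-N_{j-1})V(Q^{-k})\le\min F_{d+N_j}-\min F_d\le N_j\{V(Q^{-k-1})+\zeta\}.
$$
Rearranging,
$$
N_{j-1}(I_{k+1}-\zeta)\le(N_j-N_{j-1})(I_k+\zeta).
$$
Whenever $[Q^{-l-1},Q^{-l}]\subset[s_0,1/(12T)]$, integrating the bounds of Lemma 3 gives
$$
\frac{\log Q}{36T^2}\le I_l\le54T^2\log Q. \tag{A.12}
$$
This applies to $l=k$ and $l=k+1$, so $I_k,I_{k+1}\ge2\zeta$. Hence $N_j\ge\{1+I_{k+1}/(3I_k)\}N_{j-1}$, and
$$
T>N_{rD-1}\ge\Big(1+\frac{I_{k+1}}{3I_k}\Big)^{rD-2}.
$$
The lemma follows from $rD-2\ge rD/3\ge rd/5$ and $\log(1+t/3)\ge\min\{1,t\}/4$ for $t\ge0$. ∎

### Proof of Theorem 2

We may assume $M<\infty$. Since $M\ge d\ge5$, we have $Q=8\cdot4000^3T^{18}\le T^{34}\le M^{40}$. It therefore suffices to prove $\log Q\ge\sqrt{L\log d}/63$.

Let $r=\lfloor L/(11\log Q)\rfloor$. If $r=0$, then $\log Q>L/11$, and the claim follows from $L\ge\log d$.

Suppose $r\ge1$. Then $r\ge L/(22\log Q)$ and $\gamma\le Q^{-11r}\le Q^{-9r-2}$. Thus (A.12) holds for $8r\le l\le9r$, and
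$$
\prod_{k=8r}^{9r-1}\frac{I_{k+1}}{I_k}=\frac{I_{9r}}{I_{8r}}\ge\frac1{1944T^4}\ge Q^{-1/3}.
$$
Put $t=(\log Q)^2/L$. Some $k\in\{8r,\dots,9r-1\}$ satisfies $I_{k+1}/I_k\ge Q^{-1/(3r)}\ge e^{-8t}$. Lemma 5 applies to this $k$ and gives
$$
\log Q\ge\log T\ge\frac{dL}{440\log Q}\,e^{-8t},
$$
that is, $te^{8t}\ge d/440$. Since $e^{9t}-1\ge te^{8t}$, concavity of the logarithm yields
$$
t\ge\frac19\log\Big(1+\frac d{440}\Big)\ge\frac{\log d}{3960}.
$$
As $3960<63^2$, the claim follows. ∎

### Proof of Corollary 1

Assume $M<\infty$. For each of the first four losses, there are $s^\star>0$ and $q>0$ with two properties. On $(0,s^\star)$, the slope $\psi$ lies between two positive constants. On $(s^\star,\infty)$, the function $s^{1+q}\psi(s)$ is nonincreasing. The normalization (4.1) changes neither $q$ nor the ratio $C\ge1$ of the two constants.

Let $\Lambda=1/(432\gamma T^2)$ be the ratio of $1/(12T)$ to $s_0$. If $\Lambda>1$, split $[s_0,1/(12T)]$ at its geometric mean. The interior of one half lies on a single side of $s^\star$. On that half, $s\psi(s)$ is positive by Lemma 3 and varies by a factor of at least $C^{-1}\Lambda^{\min\{q,1\}/2}$. Lemma 3 then gives
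$$
\Lambda^{\min\{q,1\}/2}\le1944\,CT^4,
$$
which also holds trivially if $\Lambda\le1$. Since $6\le T\le M^2$, we conclude that $\log M\ge c'L$.

For the logarithmic loss, all the increments $I_k$ are equal. Take $r$ as in the proof of Theorem 2. Either $r=0$ and $\log Q>L/11$, or Lemma 5 with $k=8r$ gives $(\log Q)^2\ge dL/440$. The result follows from $Q\le M^{40}$. ∎
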